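# Attenuate or Amplify: A Kurtosis Threshold for Diagonal Corrections of PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) can be corrected by reweighting the diagonal of the sample covariance matrix. Input masking weakens this diagonal, whereas shrinkage toward a diagonal target strengthens it. We ask which direction is right. For Gaussian data with $d$ equal spikes, the answer is decided by the kurtosis $\kappa$ of the principal subspace: at ordinary PCA, the derivative of the expected reconstruction risk in the attenuation strength is a positive multiple of $\kappa-3$. This identity is exact for every dimension, rank and signal strength, and for every sample size $n>d$. For unequal delocalized spikes in proportional dimension, we obtain the whole risk curve, relative to PCA, to order $1/n$. With one spike of strength $\theta$, the optimal attenuation is $(1+\theta)(3-\kappa)/2$, which does not depend on the aspect ratio. A plug-in rule attains the optimum without validation data.

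## 1 Introduction

Principal component analysis (PCA) treats the diagonal and off-diagonal entries of a sample covariance matrix $S$ alike. Two corrections break this symmetry in opposite ways. Both apply PCA to

$$
T_\alpha=S-\alpha\operatorname{diag}(S). \tag{1}
$$

Sun (2026) derives positive strengths $\alpha$ from input masking and calls the operation *diagonal attenuation*. Negative strengths, which we call *amplification*, reproduce the diagonal-target shrinkage of Schäfer and Strimmer (2005). Each is meant to reduce sampling error, but a risk curve with nonzero slope cannot fall on both sides of zero. This raises a question: for a given population and sample size, should the diagonal be weakened or strengthened?

One would expect the answer to depend on the sample size, since attenuation trades a reduction in sampling error against a population bias. In the standard spiked model it does not. Let the covariance be $\sigma^2I_p+\theta P_*$, with $P_*$ a rank-$d$ projector, and let $R_n(\alpha)$ be the expected excess reconstruction risk. We prove that

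$$
R_n'(0)=c\,\{\kappa(P_*)-3\},\qquad c>0. \tag{2}
$$

Here $\kappa(P_*)$ is the average kurtosis of the entries of a unit vector in the principal subspace. The sample size and the signal strength affect only $c$.

We contribute three results. First, we prove (2), with no asymptotics and no assumption on the marginal variances. Its main ingredient is a sum-of-squares identity on the Grassmannian. Second, when $p$ is proportional to $n$, we compute the risk difference from PCA along any bounded interval of strengths, allowing unequal spikes. Third, we show that the best strength can be estimated from fourth moments of the sample eigenvectors.

### 1.1 Related work

**Diagonal attenuation.** The closest work is Sun (2026). In fixed dimension, it proves that a sufficiently mild fixed attenuation helps under equal marginal variances once $n$ is large enough. When attenuation moves the population target, it gives a large-$n$ expansion and locates a positive optimum under the hypothesis that the sampling term initially decreases. We determine the sign of the exact slope in the equal-spike model, and we let the dimension grow in the general spiked model.

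**Other modifications of the diagonal.** Diagonal deletion and imputation are established remedies for heteroskedastic noise (Abbe et al., 2022; Zhang et al., 2022). Medina Moreira et al. (2026) prove an advantage for masked autoencoders under such noise, and predict the same limiting alignment as PCA when the noise is homogeneous. Our noise is homogeneous, and the effect we compute is invisible in first-order limits. Morales-Jimenez et al. (2021) compare the fluctuations of correlation and covariance PCA for spikes carried by finitely many coordinates. Our high-dimensional results concern expected risk for delocalized spikes.

**Invariance and eigenvector shrinkage.** Wahl (2020) uses the action of the orthogonal group to prove lower bounds for PCA, and notes its optimality among projector-valued estimators in the equal-spike model. A correction should therefore not be expected to help for every subspace. Equation (2) locates the boundary. Larger gains in high dimension are available from an informative target subspace (Seong et al., 2026) or from nonlinear denoising of the loadings (Zhong et al., 2022). Our subject is what the linear correction (1) achieves. Our plug-in rule uses the spike limits of Paul (2007), and its analysis uses the estimates of Bloemendal et al. (2014, 2016).

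### 1.2 Notation

We write $\mathcal P_d$ for the rank-$d$ orthogonal projectors on $\mathbb R^p$, $P^\perp=I_p-P$, and $e_1,\dots,e_p$ for the coordinate vectors. The covariance $\Sigma$ has orthonormal eigenvectors $u_1,\dots,u_p$, in decreasing order of eigenvalue. The sample covariance has eigenvalues $l_1\ge\dots\ge l_p$ and eigenvectors $v_1,\dots,v_p$. Unmarked norms are Euclidean or operator norms, and $\delta_{ab}$ is the Kronecker delta.

## 2 Diagonal corrections for PCA

This section defines the risk and the kurtosis of a subspace. It then shows that the slope of the risk depends on the population eigenvectors only through their fourth moments.

### 2.1 Risk along the two-sided path

**Assumption 1 (Gaussian sampling).** The observations $x_1,\dots,x_n$ are independent $\mathcal N(0,\Sigma)$ vectors, $\Sigma\succ0$, and $1\le d<\min(n,p)$.

Let $S=n^{-1}\sum_ix_ix_i^\top$. Let $P_*$ and $\widehat P_\alpha$ be leading rank-$d$ projectors of $\Sigma$ and $T_\alpha$. Following Sun (2026), set

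$$
\mathcal E(P)=\operatorname{tr}\{\Sigma(P_*-P)\},\qquad R_n(\alpha)=\mathbb E\,\mathcal E(\widehat P_\alpha).
$$

Masking at rate $m$ gives $\alpha=m/(1+m)$, and $\alpha=1$ deletes the diagonal. For $\alpha<0$, the matrix $T_\alpha$ is a positive multiple of $(1-\lambda)S+\lambda\operatorname{diag}(S)$ with $\lambda=-\alpha/(1-\alpha)\in(0,1)$.

### 2.2 The kurtosis of a subspace

Call $(p+2)\|x\|_4^4$ the kurtosis of a unit vector $x$. Its average over the unit sphere is exactly 3. For $P\in\mathcal P_d$, its average over the unit vectors in the range of $P$ is

$$
\kappa(P)=\frac{3(p+2)}{d(d+2)}\sum_{\ell=1}^pP_{\ell\ell}^2 .
$$

This quantity is smallest, and below 3, when $P$ has constant diagonal. It is largest, and above 3, when $P$ projects onto $d$ coordinates.

### 2.3 The slope for a general covariance

Define the loading overlaps $s_{ab}=\sum_\ell u_{a\ell}^2u_{b\ell}^2$. Their means under a uniformly random eigenbasis are $(1+2\delta_{ab})/(p+2)$.

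**Proposition 1 (Exact slope).** *Under Assumption 1, $R_n$ is differentiable at zero. There are coefficients $q_{ab}$, depending only on $n$, $d$ and the eigenvalues of $\Sigma$, such that*

$$
R_n'(0)=\sum_{a,b=1}^pq_{ab}\Bigl(s_{ab}-\frac{1+2\delta_{ab}}{p+2}\Bigr).
$$

In particular, the slope averages to zero over all covariances with a given spectrum. Symmetry alone does not say which orientations gain and which lose.

## 3 When attenuation improves PCA

We first determine the sign of the slope at every sample size. We then pass to proportional dimension, where the rest of the curve becomes explicit.

### 3.1 Equal spikes: an exact threshold

**Assumption 2 (Equal spikes).** $\Sigma=\sigma^2I_p+\theta P_*$, where $\sigma^2,\theta>0$ and $P_*\in\mathcal P_d$.

The slope is most easily studied in the sample eigenbasis. There $S$ becomes a diagonal matrix $L$ and $P_*$ becomes a random projector $\Pi$. Put $\eta=(d+2)/(p+4)$. A retained direction $j$ and an omitted direction $k$ contribute through

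$$
h_{jk}(\Pi,L)=\Pi_{jk}^2\bigl\{\operatorname{tr}(\Pi L)-\eta(\operatorname{tr}L+2l_j+2l_k)\bigr\}+2\,\Pi_{jk}(\Pi L\Pi)_{jk}. \tag{3}
$$

This function takes both signs. The next lemma shows that the Gaussian likelihood always makes its mean positive.

**Lemma 2 (Positivity on the Grassmannian).** *Let $\Pi$ be uniform on $\mathcal P_d$, where $1\le d<p$. Let $L=\operatorname{diag}(l_1,\dots,l_p)$ not be a multiple of $I_p$. For all $\beta>0$ and $j\ne k$,*

$$
\mathbb E\bigl[h_{jk}(\Pi,L)\,e^{\beta\operatorname{tr}(\Pi L)}\bigr]>0 .
$$

**Theorem 3 (Kurtosis threshold).** *Under Assumptions 1 and 2,*

$$
R_n'(0)=c\,\{\kappa(P_*)-3\},
$$

*where $c\in(0,\infty)$ depends only on $(n,p,d,\sigma^2,\theta)$.*

Thus, if $\kappa(P_*)<3$, every sufficiently mild attenuation strictly improves on PCA, and every sufficiently mild amplification is strictly worse than PCA. If $\kappa(P_*)>3$, the roles are reversed. The theorem covers $n<p$ and arbitrarily weak signals.

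The condition can also be read from the marginal variances. With $\tau=\operatorname{tr}(\Sigma)/p$, expanding both sides shows that $\kappa(P_*)<3$ is equivalent to

$$
\|\operatorname{diag}(\Sigma)-\tau I_p\|_{\mathrm F}^2<\frac{2}{p+2}\,\|\Sigma-\tau I_p\|_{\mathrm F}^2. \tag{4}
$$

Equal marginal variances make the left side zero. Inequality (4) gives the exact amount of imbalance that mild attenuation tolerates in this model.

### 3.2 Unequal spikes: the whole path in proportional dimension

**Assumption 3 (Delocalized spikes).** $\Sigma=I_p+\sum_{a=1}^K\theta_au_au_a^\top$, where $K\ge d$ and $\theta_1\ge\dots\ge\theta_K>\theta_{K+1}=0$ are fixed, as is $d$. The ratio $\gamma=p/n$ tends to $\gamma_0\in(0,\infty)$, and $\theta_d>\max\{\theta_{d+1},\sqrt{\gamma_0}\}$. The quantities $p\|u_a\|_4^4$, $a\le K$, remain bounded.

For $a\le d$, define a weight and an effective kurtosis by

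$$
w_a=\frac{2\theta_a^2}{(\theta_a+\gamma)^3},\qquad
\kappa_a=3+\sum_{b=1}^K\frac{\theta_b}{\theta_a}\,(ps_{ab}-1-2\delta_{ab}),
$$

and put

$$
\mathsf C=\frac12\sum_{a\le d}w_a(1+\theta_a)(3-\kappa_a),\qquad \mathsf V=\sum_{a\le d}w_a. \tag{5}
$$

**Theorem 4 (Risk curve in proportional dimension).** *Under Assumptions 1 and 3, for all fixed $\bar\alpha,\varepsilon>0$,*

$$
\sup_{|\alpha|\le\bar\alpha}\Bigl|\,n\{R_n(\alpha)-R_n(0)\}-(-2\alpha\mathsf C+\alpha^2\mathsf V)\Bigr|=O(n^{-1/4+\varepsilon}).
$$

The quadratic is minimized at $\alpha^*=\mathsf C/\mathsf V$. For a single spike, $\kappa_1=p\|u_1\|_4^4=\kappa(P_*)+O(1/p)$ and

$$
\alpha^*=\tfrac12(1+\theta_1)(3-\kappa_1). \tag{6}
$$

The aspect ratio changes the size of the gain but not the best strength.

### 3.3 Estimating the best strength

For $\theta>\sqrt\gamma$, the limiting sample eigenvalue and squared eigenvector alignment are

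$$
\rho(\theta)=(1+\theta)\Bigl(1+\frac\gamma\theta\Bigr),\qquad \omega(\theta)=\frac{\theta^2-\gamma}{\theta(\theta+\gamma)}.
$$

If $l_d\le(1+\sqrt\gamma)^2$, set $\hat\alpha=0$. Otherwise let $\hat\theta_a>\sqrt\gamma$ solve $\rho(\hat\theta_a)=l_a$, and define

$$
\hat s_{ab}=\sum_\ell v_{a\ell}^2v_{b\ell}^2,\qquad
\hat\kappa_a=3+\sum_{b\le d}\frac{\hat\theta_b}{\hat\theta_a}\cdot\frac{p\hat s_{ab}-1-2\delta_{ab}}{\omega(\hat\theta_a)\,\omega(\hat\theta_b)}.
$$

The division by $\omega$ corrects for sampling noise, which pulls the fourth moments toward their Gaussian values. Substitute $\hat\theta_a$ and $\hat\kappa_a$ into (5), and set $\hat\alpha=\widehat{\mathsf C}/\widehat{\mathsf V}$.

**Theorem 5 (Adaptive strength).** *Under Assumptions 1 and 3, suppose that $K=d$ and the spikes are distinct. For every $\varepsilon>0$,*

$$
n\bigl\{\mathbb E\,\mathcal E(\widehat P_{\hat\alpha})-R_n(0)\bigr\}=-\frac{\mathsf C^2}{\mathsf V}+O(n^{-1/4+\varepsilon}).
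$$

The same observations select the strength and fit the subspace. To order $1/n$, the rule matches the best fixed strength and never loses to PCA.

## 4 Examples

**A spike on part of the coordinates.** Suppose $d=1$ and $u_1$ has $k$ nonzero entries of equal magnitude. Then $\kappa(P_*)=(p+2)/k$. For every $n\ge2$, mild masking helps if $k>(p+2)/3$ and hurts if $k<(p+2)/3$.

**A rotating bivariate target.** Sun (2026) simulates a covariance with eigenvalues 5 and 1 whose leading eigenvector has angle $\pi/4-\phi$, for $0\le\phi\le\pi/8$. The best strength is reported to fall to zero as the population coupling $\|P_*^\perp\operatorname{diag}(\Sigma)P_*\|_{\mathrm F}=\sin4\phi$ grows. Here $\kappa(P_*)-3=-\cos4\phi$, so the slope changes sign exactly at $\phi=\pi/8$ for every $n\ge2$. The angles $\phi$ and $\pi/4-\phi$ have the same coupling and opposite slopes. Hence the size of this coupling does not determine whether attenuation helps.

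**Deleting the diagonal.** For one spike in proportional dimension, deletion lowers the quadratic in Theorem 4 exactly when $\kappa_1<3-1/(1+\theta_1)$. Sinusoidal loadings with $\kappa_1=3/2$ give $\alpha^*=3(1+\theta_1)/4$, which no mask rate reaches. Flat loadings give $\alpha^*=1+\theta_1$. This agrees with the large-$p$ limit of the fixed-dimensional ratio $(1+\theta_1)/(1+2\theta_1/p)$ in Sun (2026).

## 5 Discussion

Masking and diagonal-target shrinkage suit opposite kinds of loadings. In the equal-spike model, the first helps subspaces that are spread more evenly over the coordinates than a random subspace is on average. The second helps those that are more concentrated.

The two main results have different scopes. Theorem 3 is exact but local in $\alpha$, and the interval of improving strengths depends on the parameters. Theorem 4 covers the path but is asymptotic. It also limits what attenuation can do: under Assumption 3 the gain is of order at most $1/n$, while the excess risk of PCA is of order one. For an arbitrary spectrum at finite $n$, Proposition 1 gives the form of the slope, but we have not determined the signs of its coefficients.

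## AI use statement

This paper was written by an AI system. The proofs have not been machine-checked, and no simulations were run.

## References

- Abbe, E., Fan, J., and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.* 50.
- Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T., and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19. arXiv:1308.5729.
- Bloemendal, A., Knowles, A., Yau, H.-T., and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields* 164. arXiv:1404.0788.
- James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.* 35.
- Medina Moreira, J., Bardone, L., and Zdeborová, L. (2026). The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578.
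- Morales-Jimenez, D., Johnstone, I. M., McKay, M. R., and Yang, J. (2021). Asymptotics of eigenstructure of sample correlation matrices for high-dimensional spiked models. *Statist. Sinica* 31.
- Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.
- Schäfer, J. and Strimmer, K. (2005). A shrinkage approach to large-scale covariance matrix estimation and implications for functional genomics. *Stat. Appl. Genet. Mol. Biol.* 4.
- Seong, G., Hong, S., and Jung, S. (2026). Augmented James–Stein estimation for leading eigenvectors and eigenspaces in high dimensions. arXiv:2609.34315.
- Sun, Q. (2026). Diagonal attenuation: a finite-sample correction for PCA. arXiv:2609.05796.
- Wahl, M. (2020). Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.
- Zhang, A. R., Cai, T. T., and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50.
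- Zhong, X., Su, C., and Fan, Z. (2022). Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc. B* 84.

---

# Supplement

**Overview of the supplement.** Section A represents the slope by a quartic form. Section B finds its sign for equal spikes. Section C treats proportional dimension.

**Guide to the proofs of the main results.**

1. Proposition 1 is proved in Section A by orthogonal invariance.
2. Lemma 2 is proved in Section B.1 by integration by parts.
3. Theorem 3 is reduced to that lemma in Section B.2.
4. Theorem 4 is proved in Section C.2, where the quartic form supplies the linear term of a resolvent expansion.
5. Theorem 5 is proved in Section C.3.

## A The slope as a quartic form

Define

$$
A=\sum_{j\le d<k}\frac{v_j^\top\Sigma v_k}{l_j-l_k}\,(v_jv_k^\top+v_kv_j^\top).
$$

This is the derivative of the leading projector at $S$ in the direction $\Sigma$. It satisfies

$$
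\operatorname{tr}A=\operatorname{tr}(SA)=0. \tag{7}
$$

We also use the following standard identity. For $x$ uniform on the unit sphere of $\mathbb R^m$ and symmetric $B,B'$,

$$
\mathbb E\bigl[(x^\top Bx)(x^\top B'x)\bigr]=\frac{\operatorname{tr}B\,\operatorname{tr}B'+2\operatorname{tr}(BB')}{m(m+2)}. \tag{8}
$$

*Proof of Proposition 1.* Almost surely $l_d>l_{d+1}$. First-order perturbation theory then shows that $\mathcal E(\widehat P_\alpha)$ has derivative $\operatorname{tr}\{A\operatorname{diag}(S)\}$ at zero.

To differentiate under the expectation, use the eigengap and then the optimality of $\widehat P_\alpha$ for $T_\alpha$:

$$
\tfrac12(l_d-l_{d+1})\|\widehat P_\alpha-\widehat P_0\|_{\mathrm F}^2
\le\operatorname{tr}\{S(\widehat P_0-\widehat P_\alpha)\}
\le|\alpha|\operatorname{tr}(S)\,\|\widehat P_\alpha-\widehat P_0\|_{\mathrm F}.
$$

The difference quotients are therefore bounded by a constant times $\operatorname{tr}(S)/(l_d-l_{d+1})$.

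This bound is integrable. The density of the data is at most a constant times their density under $\mathcal N(0,\|\Sigma\|I_p)$. Under that law, the $\min(n,p)$ nonzero eigenvalues have density proportional to

$$
\prod_il_i^{(|n-p|-1)/2}e^{-nl_i/(2\|\Sigma\|)}\prod_{i<i'}(l_i-l_{i'})
$$

(James, 1964). Since $d<\min(n,p)$, the last product contains the factor $l_d-l_{d+1}$. Dominated convergence gives $R_n'(0)=\mathbb E\operatorname{tr}\{A\operatorname{diag}(S)\}$.

For any event $\Omega$ determined by the sample eigenvalues, define the quartic form

$$
Q_\Omega(x)=\mathbb E\bigl[\mathbf 1_\Omega\,(x^\top Sx)(x^\top Ax)\bigr].
$$

By (7) and (8), its average $\int Q_\Omega$ over the unit sphere is zero. Hence

$$
\mathbb E\bigl[\mathbf 1_\Omega\operatorname{tr}\{A\operatorname{diag}(S)\}\bigr]
=\sum_\ell Q_\Omega(e_\ell)=\Lambda(Q_\Omega),
\qquad \Lambda(f):=\sum_\ell f(e_\ell)-p\int f. \tag{9}
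$$

The form $Q_\Omega$ is invariant under every orthogonal map that commutes with $\Sigma$, including the sign changes of the $u_a$. It is therefore a quadratic form in the variables $t_a=(u_a^\top x)^2$. Rotating $\Sigma$ and $x$ together shows that its coefficients do not depend on the eigenbasis. Finally, by (8),

$$
\Lambda(1)=\Lambda(t_a)=0,\qquad \Lambda(t_at_b)=s_{ab}-\frac{1+2\delta_{ab}}{p+2}. \tag{10}
$$

Taking $\Omega$ to be the whole sample space proves the proposition. ∎

## B Proofs for equal spikes

### B.1 A sum-of-squares identity

*Proof of Lemma 2.* Since $\eta(p+4)=d+2$, adding a multiple of $I_p$ to $L$ leaves $h_{jk}$ unchanged. It multiplies the exponential by a positive constant. We may therefore assume that $l_j=0$.

**Coordinates.** Let $t\sim\operatorname{Beta}(d/2,(p-d)/2)$. Independently, let $(y,o_1,\dots,o_{p-2})$ be a uniformly random orthonormal basis of $e_j^\perp$. Set

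$$
\Pi=ww^\top+\sum_{i<d}o_io_i^\top,\qquad w=\sqrt t\,e_j+\sqrt{1-t}\,y .
$$

This projector is uniform. Indeed, $\Pi_{jj}=t$ has the correct law, and the orthogonal maps fixing $e_j$ act transitively on the projectors with a given value of $\Pi_{jj}$.

Write $\mu=y^\top Ly$ and $c_i=o_i^\top Ly$, so that $Ly=\mu y+\sum_ic_io_i$. Using $Le_j=0$, we obtain

$$
F:=\operatorname{tr}(\Pi L)=(1-t)\mu+\sum_{i<d}o_i^\top Lo_i,\qquad \Pi_{jk}=\sqrt{t(1-t)}\,y_k,
$$

$$
(\Pi L\Pi)_{jk}=\sqrt{t(1-t)}\Bigl\{(1-t)\mu y_k+\sum_{i<d}c_io_{ik}\Bigr\}.
$$

**Decomposition.** Define

$$
B_i=y_k^2(o_i^\top Lo_i-\mu)+2y_ko_{ik}c_i .
$$

We have $\sum_io_i^\top Lo_i=\operatorname{tr}L-\mu$ and $\sum_ic_io_{ik}=(l_k-\mu)y_k$. Thus

$$
\sum_iB_i=y_k^2\{\operatorname{tr}L+2l_k-(p+1)\mu\}.
$$

Substituting these expressions into (3) gives

$$
\frac{h_{jk}}{t(1-t)}=\sum_{i<d}B_i-\eta\sum_iB_i+\mu y_k^2\{3(1-t)+d-1-\eta(p+1)\}.
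$$

Because $d+2-\eta(p+1)=3\eta$, this becomes

$$
h_{jk}=t(1-t)\Bigl\{(1-\eta)\sum_{i<d}B_i-\eta\sum_{i\ge d}B_i+3(\eta-t)\mu y_k^2\Bigr\}. \tag{11}
$$

**Integration by parts in the basis.** Let $\partial_i$ generate the rotation with $\partial_iy=o_i$ and $\partial_io_i=-y$, the other basis vectors being fixed. Then

$$
\partial_i(y_k^2c_i)=B_i,\qquad
\partial_iF=\begin{cases}-2tc_i,&i<d,\\ 2(1-t)c_i,&i\ge d.\end{cases}
$$

The law of the basis is invariant under this rotation, so $\mathbb E[\partial_i(y_k^2c_ie^{\beta F})\mid t]=0$. Therefore

$$
\mathbb E[B_ie^{\beta F}\mid t]=
\begin{cases}2\beta t\;\mathbb E[y_k^2c_i^2e^{\beta F}\mid t],&i<d,\\[2pt]
-2\beta(1-t)\,\mathbb E[y_k^2c_i^2e^{\beta F}\mid t],&i\ge d.\end{cases} \tag{12}
$$

**Integration by parts in $t$.** We have $\partial_tF=-\mu$ and

$$
t^{d/2}(1-t)^{(p-d)/2}(\eta-t)=\frac2{p+4}\,\frac{\mathrm d}{\mathrm dt}\bigl\{t^{d/2+1}(1-t)^{(p-d)/2+1}\bigr\}.
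$$

The boundary terms vanish. Conditionally on the basis, it follows that

$$
\mathbb E_t\bigl[t(1-t)(\eta-t)e^{\beta F}\bigr]=\frac{2\beta\mu}{p+4}\,\mathbb E_t\bigl[t^2(1-t)^2e^{\beta F}\bigr]. \tag{13}
$$

**Conclusion.** Combining (11)–(13) yields

$$
\mathbb E[h_{jk}e^{\beta F}]
=\frac{2\beta}{p+4}\,\mathbb E\Bigl[\Pi_{jk}^2e^{\beta F}\Bigl\{(p-d+2)\,t\sum_{i<d}c_i^2+(d+2)(1-t)\sum_{i\ge d}c_i^2+3t(1-t)\mu^2\Bigr\}\Bigr].
$$

The expression in braces is at least $3t(1-t)\|Ly\|^2$. Since $L$ does not vanish on $e_j^\perp$, both $Ly$ and $\Pi_{jk}$ are almost surely nonzero. The expectation is therefore strictly positive. ∎

### B.2 From pairwise positivity to the threshold

*Proof of Theorem 3.* Let $Q$ be the quartic form of Section A for the whole sample space, and put $\bar d=p-d$. The form $Q$ is invariant under the orthogonal groups of the ranges of $P_*$ and $P_*^\perp$. On the unit sphere it thus equals $q_0+q_1t+q_2t^2$, where $t=x^\top P_*x$ and the coefficients do not depend on $P_*$. By (9) and (10),

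$$
R_n'(0)=q_2\Bigl\{\sum_\ell(P_*)_{\ell\ell}^2-\frac{d(d+2)}{p+2}\Bigr\}
=\frac{d(d+2)}{3(p+2)}\,q_2\,\{\kappa(P_*)-3\}. \tag{14}
$$

It remains to prove that $q_2>0$.

Let $Q_1$ and $Q_0$ be the values of $Q$ at $t=1$ and $t=0$. The relation $\int Q=0$ reads $pq_0+dq_1+q_2\,d(d+2)/(p+2)=0$. Hence

$$
dQ_1+\bar dQ_0=\frac{d\bar d}{p+2}\,q_2 .
$$

We compute $Q_1$ and $Q_0$ by applying (8) within each of the two ranges. Put

$$
U=\operatorname{tr}(P_*S)\operatorname{tr}(P_*A)+2\operatorname{tr}(P_*SP_*A),\qquad
M=\operatorname{tr}(S)\operatorname{tr}(P_*A)+4\operatorname{tr}(P_*SA).
$$

By (7), replacing $P_*$ with $P_*^\perp$ turns $U$ into $U-M$. Consequently,

$$
\frac{d\bar d}{p+2}\,q_2=\mathbb E\Bigl[\frac U{d+2}+\frac{U-M}{\bar d+2}\Bigr]
=\frac{p+4}{(d+2)(\bar d+2)}\,\mathbb E[U-\eta M].
$$

Write $S=VLV^\top$, with $V$ chosen uniformly among the ordered eigenbases, and let $\Pi=V^\top P_*V$. Then

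$$
V^\top AV=\theta\sum_{j\le d<k}\frac{\Pi_{jk}}{l_j-l_k}(e_je_k^\top+e_ke_j^\top),
\qquad\text{so}\qquad
U-\eta M=2\theta\sum_{j\le d<k}\frac{h_{jk}(\Pi,L)}{l_j-l_k}.
$$

The constant multiplying $\kappa(P_*)-3$ in (14) is therefore

$$
c=\frac{2\theta(p+4)}{3\bar d(\bar d+2)}\;\mathbb E\sum_{j\le d<k}\frac{h_{jk}(\Pi,L)}{l_j-l_k}.
$$

Each summand is bounded by a constant times $\operatorname{tr}(S)/(l_d-l_{d+1})$, so it is integrable.

Under isotropic sampling, $V$ is Haar distributed and independent of $L$. The likelihood ratio of $\Sigma$ to $\sigma^2I_p$ is proportional to $e^{\beta\operatorname{tr}(\Pi L)}$, where $\beta=n\theta/\{2\sigma^2(\sigma^2+\theta)\}$. Given $L$, the projector $\Pi$ thus has density proportional to $e^{\beta\operatorname{tr}(\Pi L)}$ with respect to the uniform law. Lemma 2 gives $\mathbb E[h_{jk}\mid L]>0$ almost surely, and hence $c>0$. ∎

## C Proofs in proportional dimension

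### C.1 Resolvent estimates

An event holds *with overwhelming probability* if its complement has probability $O(n^{-M})$ for every $M$. We write $Y\prec b$, or $Y=O_\prec(b)$, if $|Y|\le n^\varepsilon b$ with overwhelming probability for every $\varepsilon>0$, uniformly in all indices.

For $z$ to the right of $(1+\sqrt\gamma)^2$, write $z=\rho(\zeta)$ with $|\zeta|>\sqrt\gamma$. The transform $g(z)=\int(z-x)^{-1}\,\mathrm{MP}_\gamma(\mathrm dx)$ of the Marchenko–Pastur law then equals $1/(\zeta+\gamma)$. We use three known estimates.

* **(E1)** Let $S_0$ be the sample covariance for $\Sigma=I_p$. For deterministic unit vectors $x,y$, we have $x^\top(z-S_0)^{-1}y-g(z)x^\top y\prec n^{-1/2}$, simultaneously for $z$ in a compact subset of $\{\operatorname{Re}z>(1+\sqrt{\gamma_0})^2\}$ (Bloemendal et al., 2014, Theorem 2.5 and Remarks 2.6, 2.7, 2.11).
* **(E2)** For $a\le d$, we have $l_a-\rho(\theta_a)\prec n^{-1/2}$. For each fixed $\epsilon>0$, we have $l_{d+1}\le\rho(\max\{\theta_{d+1},\sqrt\gamma\})+\epsilon$ with overwhelming probability (Bloemendal et al., 2016, Theorem 2.3).
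* **(E3)** Let the $Y_\ell$ be independent and centered, with uniformly bounded moments of each order. For deterministic coefficients, $\sum b_\ell Y_\ell\prec(\sum|b_\ell|^2)^{1/2}$ and $\sum_{\ell\ne m}b_{\ell m}Y_\ell Y_m\prec(\sum|b_{\ell m}|^2)^{1/2}$ (see Bloemendal et al., 2014, Lemma 3.1).

Fix a circle $\Gamma$ that encloses the limits of $\rho(\theta_1),\dots,\rho(\theta_d)$ and lies to the right of the limit of $\rho(\max\{\theta_{d+1},\sqrt\gamma\})$. Let $\Omega$ be the event that $\Gamma$ encloses exactly $l_1,\dots,l_d$ and stays a fixed small distance from the spectrum of $S$. By (E2), $\Omega$ has overwhelming probability.

Write $\oint$ for $(2\pi i)^{-1}\int_\Gamma\mathrm dz$ and $G=(z-S)^{-1}$. All estimates below are made on $\Omega$. They hold simultaneously on $\Gamma$, by Lipschitz continuity and a union bound over a fine grid.

Representing $S$ as $\Sigma^{1/2}S_0\Sigma^{1/2}$ gives

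$$
G=\Sigma^{-1/2}\Bigl(z-S_0-z\sum_{a\le K}\frac{\theta_a}{1+\theta_a}u_au_a^\top\Bigr)^{-1}\Sigma^{-1/2}.
$$

Apply the Woodbury formula and (E1). Up to $O_\prec(n^{-1/2})$, the $K\times K$ matrix to be inverted is diagonal with entries $(\zeta-\theta_a)/\{\zeta(1+\theta_a)\}$. These are bounded away from zero on $\Gamma$. For deterministic unit vectors $x,y$, we obtain

$$
x^\top Gy=g\,x^\top y+\sum_{a\le K}(m_a-g)(u_a^\top x)(u_a^\top y)+O_\prec(n^{-1/2}),
\qquad m_a=\frac{\zeta}{(\zeta+\gamma)(\zeta-\theta_a)}. \tag{15}
$$

Since $\mathrm dz=(1-\gamma/\zeta^2)\,\mathrm d\zeta$, residues at $\zeta=\theta_a$ give, for $a\le d$,

$$
\oint m_a=\omega(\theta_a),\qquad
\oint m_a^2=\frac{2\gamma(1+\theta_a)}{(\theta_a+\gamma)^3},\qquad
\oint g'm_a=-\frac{\theta_a}{(\theta_a+\gamma)^3}. \tag{16}
$$

All three integrals vanish for $a>d$.

Put $\nu_\ell=p^{-1/2}+\sum_{a\le K}|u_{a\ell}|$. Assumption 3 implies

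$$
\sum_\ell\nu_\ell^4=O(n^{-1}),\qquad \max_\ell\nu_\ell^2=O(n^{-1/2}),\qquad \sum_\ell\nu_\ell^6=O(n^{-3/2}).
$$

In particular, (15) yields, for $a\le K$,

$$
(Gu_a)_\ell\prec\nu_\ell,\qquad G_{\ell m}-g\,\delta_{\ell m}\prec n^{-1/2}. \tag{17}
$$

### C.2 The risk curve

*Proof of Theorem 4.* The preceding estimates depend only on the law of $S$. We may thus write the $p\times n$ data matrix as $Z+\sum_{a\le K}\sqrt{\theta_a}\,u_af_a^\top$, where $Z$ and the $f_a$ have independent standard Gaussian entries.

Let $Z_\ell$ be the $\ell$th row of $Z$. Define diagonal matrices $\Delta$ and $N$ by

$$
\Delta_\ell=S_{\ell\ell}-1,\qquad N_\ell=\|Z_\ell\|^2/n-1 .
$$

Expanding $S_{\ell\ell}$ gives $N_\ell\prec n^{-1/2}$ and $\Delta_\ell-N_\ell\prec\nu_\ell^2$. Hence $\|\Delta\|\prec n^{-1/2}$.

The matrix $S-\alpha\Delta$ has leading projector $\widehat P_\alpha$. Expanding its resolvent on $\Gamma$ gives, simultaneously for $|\alpha|\le\bar\alpha$,

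$$
\mathcal E(\widehat P_\alpha)-\mathcal E(\widehat P_0)=\alpha\xi_1-\alpha^2\xi_2+O_\prec(n^{-3/2}),
$$

where

$$
\xi_1=\sum_{a\le K}\theta_a\oint u_a^\top G\Delta Gu_a,\qquad
\xi_2=\sum_{a\le K}\theta_a\oint u_a^\top G\Delta G\Delta Gu_a .
$$

**Decoupling the diagonal.** Let $\widetilde S$ be the sample covariance obtained by replacing each $Z_\ell$ with $\sqrt n\,Z_\ell/\|Z_\ell\|$, and let $\widetilde G$ be its resolvent. The length and direction of a Gaussian vector are independent, so $\widetilde S$ is independent of $N$. The replacement multiplies $Z$ on the left by $(I+N)^{-1/2}$. Therefore $\|S-\widetilde S\|\prec n^{-1/2}$ and $\|G-\widetilde G\|\prec n^{-1/2}$, and $\widetilde G$ also satisfies (17).

**The quadratic term.** Fix $a$ and put $y=\widetilde Gu_a$. By (17),

$$
\|(\Delta-N)Gu_a\|^2\prec\sum_\ell\nu_\ell^6=O(n^{-3/2}).
$$

Replacing first $\Delta$ by $N$ and then $G$ by $\widetilde G$ gives

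$$
u_a^\top G\Delta G\Delta Gu_a=\sum_{\ell,m}y_\ell y_m\widetilde G_{\ell m}N_\ell N_m+O_\prec(n^{-5/4}).
$$

We have $\mathbb EN_\ell^2=2/n$ and, by (17), $\sum_{\ell,m}|y_\ell y_m\widetilde G_{\ell m}|^2\prec n^{-1}$. Conditionally on $\widetilde S$, apply (E3) to the variables $\sqrt nN_\ell$ and $nN_\ell^2-2$. The double sum equals

$$
\frac2n\sum_\ell y_\ell^2\widetilde G_{\ell\ell}+O_\prec(n^{-3/2})
=\frac2n\,g\,u_a^\top G^2u_a+O_\prec(n^{-3/2}).
$$

Since $G^2=-G'$, integration by parts on $\Gamma$ gives $\oint g\,u_a^\top G^2u_a=\oint g'\,u_a^\top Gu_a$. By (15) and (16),

$$
\xi_2=-\mathsf V/n+O_\prec(n^{-5/4}).
$$

**The size of the linear term.** The same two replacements give $u_a^\top G\Delta Gu_a=\sum_\ell y_\ell^2N_\ell+O_\prec(n^{-1})$. By (E3), the sum is $O_\prec\bigl(n^{-1/2}(\sum_\ell\nu_\ell^4)^{1/2}\bigr)=O_\prec(n^{-1})$. We have shown that, simultaneously for $|\alpha|\le\bar\alpha$,

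$$
\mathcal E(\widehat P_\alpha)-\mathcal E(\widehat P_0)=\alpha\xi_1+\frac{\alpha^2\mathsf V}n+O_\prec(n^{-5/4}),\qquad \xi_1\prec n^{-1}. \tag{18}
$$

**The mean of the linear term.** On $\Omega$, we have $A=\sum_{a\le K}\theta_a\oint Gu_au_a^\top G$ and $\xi_1=\operatorname{tr}\{A\operatorname{diag}(S)\}$. Thus $\mathbb E[\mathbf 1_\Omega\xi_1]=\Lambda(Q_\Omega)$ by (9).

Put $\chi_a=\theta_a\oint m_a^2$. For a unit vector $x$ with $t_a=(u_a^\top x)^2$, equation (15) and chi-squared concentration give

$$
x^\top Ax=\sum_{a\le d}\chi_at_a+O_\prec(n^{-1/2}),\qquad
x^\top Sx=1+\sum_{b\le K}\theta_bt_b+O_\prec(n^{-1/2}).
$$

Both quantities are bounded on $\Omega$. Uniformly over the unit sphere, therefore,

$$
Q_\Omega(x)=\Bigl(\sum_{a\le d}\chi_at_a\Bigr)\Bigl(1+\sum_{b\le K}\theta_bt_b\Bigr)+O(n^{-1/2+\varepsilon}).
$$

By invariance, $Q_\Omega$ is exactly a polynomial of degree at most two in $(t_1,\dots,t_K)$ on the sphere. These variables fill the simplex $\{t_a\ge0,\ \sum t_a\le1\}$. All norms on this fixed-dimensional space of polynomials are equivalent, so the coefficients of the two sides agree up to $O(n^{-1/2+\varepsilon})$.

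By (10), $\Lambda$ annihilates the constant and linear terms, and $\Lambda(t_at_b)=O(1/p)$ for $a,b\le K$. Consequently,

$$
\mathbb E[\mathbf 1_\Omega\xi_1]
=\frac1p\sum_{a\le d}\sum_{b\le K}\chi_a\theta_b\,(ps_{ab}-1-2\delta_{ab})+O(n^{-3/2+\varepsilon})
=-\frac{2\mathsf C}n+O(n^{-3/2+\varepsilon}).
$$

The last step uses $\chi_a\theta_a=\gamma w_a(1+\theta_a)$, which follows from (16).

The excess risks and $\mathbf 1_\Omega\xi_1$ are bounded by constants. Taking expectations in (18) therefore proves the theorem. ∎

### C.3 The plug-in strength

*Proof of Theorem 5.* By (E2), $\hat\theta_a-\theta_a\prec n^{-1/2}$. Write $\omega_a=\omega(\theta_a)$, and choose signs so that $u_a^\top v_a\ge0$.

The spikes are distinct, so (15) also holds on a small circle around each $\rho(\theta_a)$. Integrating $u_b^\top Gu_a$ over that circle gives $(u_b^\top v_a)(v_a^\top u_a)=\omega_a\delta_{ab}+O_\prec(n^{-1/2})$. Hence

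$$
u_b^\top v_a=\sqrt{\omega_a}\,\delta_{ab}+O_\prec(n^{-1/2}).
$$

The matrix $Y=P_*^\perp(v_1,\dots,v_d)$ thus satisfies $Y^\top Y=\operatorname{diag}(1-\omega_a)+O_\prec(n^{-1/2})$.

The law of $Y$ is invariant under the orthogonal group of the range of $P_*^\perp$, so its polar factor is a uniform frame in that range. On an enlarged probability space, this frame is also the polar factor of $P_*^\perp W$, where $W$ is a standard Gaussian $p\times d$ matrix with columns $W_a$. The frame then differs from $W/\sqrt p$ by $O_\prec(n^{-1/2})$ in norm. It follows that

$$
\|v_a-\tilde v_a\|\prec n^{-1/2},\qquad
\tilde v_a:=\sqrt{\omega_a}\,u_a+\sqrt{(1-\omega_a)/p}\;W_a .
$$

Let $\tilde s_{ab}=\sum_\ell\tilde v_{a\ell}^2\tilde v_{b\ell}^2$. Since $\|\tilde v_a\|_4\prec n^{-1/4}$, Hölder's inequality gives $\hat s_{ab}-\tilde s_{ab}\prec n^{-5/4}$.

The summands of $\tilde s_{ab}$ are independent. After centering, the $\ell$th has $L^k$ norm $O(\nu_\ell^3p^{-1/2})$ for each fixed $k$. By (E3), $\tilde s_{ab}-\mathbb E\tilde s_{ab}\prec n^{-5/4}$. Gaussian moments give the exact identity

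$$
p\,\mathbb E\tilde s_{ab}-1-2\delta_{ab}=\omega_a\omega_b\,(ps_{ab}-1-2\delta_{ab}).
$$

Therefore $\hat\kappa_a-\kappa_a\prec n^{-1/4}$. Since $\mathsf V$ is bounded away from zero, $\hat\alpha-\alpha^*\prec n^{-1/4}$.

The strength $\alpha^*$ is bounded, so (18) applies to both $\hat\alpha$ and $\alpha^*$ with overwhelming probability. Using $\xi_1\prec n^{-1}$, we obtain

$$
\mathcal E(\widehat P_{\hat\alpha})-\mathcal E(\widehat P_{\alpha^*})\prec n^{-5/4}.
$$

This difference is bounded, so its expectation is $O(n^{-5/4+\varepsilon})$. Theorem 4 at $\alpha=\alpha^*$ completes the proof. ∎
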